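# A short proof of the generalization bound for classifiers trained with interdependent data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the fractional Rademacher bound of Usunier, Amini and Gallinari. One supermartingale carries out both symmetrization and concentration, and one average removes the independence assumption. The proof is self-contained and yields the two inequalities of the theorem together, the empirical one with a smaller confidence term.

## 1 Introduction

A ranking function is often learned by classifying pairs of examples. Two pairs with a common example are dependent, so the usual generalization bounds do not apply. Usunier, Amini and Gallinari [10] treated such problems by covering the training set with weighted subsets of independent variables, following Hoeffding [3] and Janson [4]. Their main result, theorem 4 of [10], bounds the generalization error using a weighted sum of Rademacher complexities.

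The simplest earlier proof we know is that of [10], with its concentration inequality proved as in the survey [11]. It has four stages:

1. McDiarmid's exponential moment bound [5] is applied to each independent subset.
2. These bounds are combined by Jensen's inequality with free weights. The weights are then tuned, and the outcome is estimated by Cauchy–Schwarz.
3. The expected deviation is symmetrized by exchanging examples with a ghost sample.
4. For the empirical bound, concentration is applied a second time and a union bound is taken.

In this paper we turn the Rademacher average into the deviation one term at a time. Each replacement can only lower the mean, so the martingale iteration behind stage 1 also does the work of stages 3 and 4. The subsets are then averaged with the weights of the cover itself. No ghost sample, tuning of weights, Cauchy–Schwarz inequality or union bound is needed, and McDiarmid's inequality is not invoked.

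The ingredients have precedents, and our contribution is the way they are combined. Suprema that mix past observations with future Rademacher terms are the random playout potentials of online learning [8]. Changing one term inside a supremum is how the contraction inequality is proved [6]. Concentrating the difference between a deviation and a data-dependent penalty is an idea found in [1], and our bound on the increments of a Rademacher average belongs with the self-bounding estimates of [2]. The averaging step is the one used by Ralaivola, Szafranski and Stempfel [9] for PAC-Bayes bounds; see also the proof of Janson's inequality in [7].

Section 2 sets out the framework. The proof consists of lemma 2 in section 3 and a few lines in section 4. Section 5 applies the result to bipartite ranking.

## 2 Formal framework

The input data $S=(s_p)_{p=1}^n$ are independent random variables, not necessarily identically distributed. A fixed map $\varphi$ produces the training data $(Z_1,\dots,Z_N)=\varphi(S)\in\mathcal Z^N$. Each $Z_i$ depends only on the $s_p$ with $p$ in a given set $[i]\subset\{1,\dots,n\}$.

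**Definition 1** ([4, 10]). *A proper exact fractional cover is a finite family $(C_j,w_j)_j$, with $C_j\subset\{1,\dots,N\}$ and $w_j>0$, such that:*

- *for each $j$, the sets $[i]$, $i\in C_j$, are pairwise disjoint;*
- *for each $i$, $\sum_{j:\,i\in C_j}w_j=1$.*

*Its weight is $W=\sum_j w_j$. The least possible weight is the fractional chromatic number $\chi(\varphi)$.*

By the first condition, the variables $(Z_i)_{i\in C_j}$ are mutually independent. By the second, exchanging the order of summation gives, for all reals $u_1,\dots,u_N$,

$$\sum_j w_j\sum_{i\in C_j}u_i=\sum_{i=1}^N u_i,\qquad\text{and in particular}\qquad \sum_j w_j|C_j|=N. \tag{1}$$

**Notations.** Throughout, $\mathcal Q$ is a nonempty class of measurable functions from $\mathcal Z$ to $[0,1]$, and $\mu_i(q)=\mathbb E\,q(Z_i)$. The $\sigma_i$ are independent uniform signs, independent of the data. As is implicit in [10], suprema over $\mathcal Q$ are taken to be measurable. This is automatic when $\mathcal Q$ is countable.

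## 3 An exponential inequality

We need one fact about a single random variable, Hoeffding's lemma [3]. If $X$ takes values in an interval of length $c$, then

$$\mathbb E\,e^{tX}\le \exp\big(t\,\mathbb EX+t^2c^2/8\big). \tag{2}$$

Indeed, the second derivative of $\ln\mathbb Ee^{tX}$ is the variance of $X$ under the law with density proportional to $e^{tX}$. This variance is at most $c^2/4$, and integrating twice gives (2).

**Lemma 2.** *Let $Z_1,\dots,Z_k$ be independent, and put*

$$D=\sup_{q\in\mathcal Q}\sum_{i=1}^k\big(\mu_i(q)-q(Z_i)\big),\qquad R=\mathbb E_\sigma\sup_{q\in\mathcal Q}\sum_{i=1}^k2\sigma_iq(Z_i).$$

*Let $(B,c)$ be either $(\mathbb ER,1)$ or $(R,2)$. Then, for all $t>0$,*

$$\mathbb E\exp\big(t(D-B)-t^2c^2k/8\big)\le1 .$$

*Proof.* Write $\mathbb E_m$ for integration over $Z_m$, and $\mathbb E_{>m}$ for integration over $Z_{m+1},\dots,Z_k$. For $0\le m\le k$, let

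$$H_m=\mathbb E_\sigma\sup_{q}\Big[\sum_{i\le m}\big(\mu_i(q)-q(Z_i)\big)+\sum_{i>m}2\sigma_iq(Z_i)\Big],\qquad M_m=\mathbb E_{>m}(H_m-B).$$

Since $H_0=R$ and $H_k=D$, we have $M_0=0$ and $M_k=D-B$. Fix $m\ge1$. We bound the mean and the range of $M_m$ as a function of $Z_m$.

*Mean.* The terms with $i\ne m$ are the same in $H_m$ and $H_{m-1}$. Their sum $a(q)$ involves neither $Z_m$ nor $\sigma_m$, and

$$a(q)+\mu_m(q)-q(Z_m)=\tfrac12\,\mathbb E_m\big[a(q)+2q(Z_m)\big]+\tfrac12\big[a(q)-2q(Z_m)\big]. \tag{3}$$

Bound each bracket by its supremum over $q$, then take the supremum on the left and integrate:

$$\mathbb E_mH_m\le\mathbb E_m\mathbb E_\sigma\Big(\tfrac12\sup_q\big[a(q)+2q(Z_m)\big]+\tfrac12\sup_q\big[a(q)-2q(Z_m)\big]\Big)=\mathbb E_mH_{m-1}.$$

Subtracting $\mathbb E_mB$ and applying $\mathbb E_{>m}$ gives $\mathbb E_mM_m\le M_{m-1}$.

*Range.* Since $0\le q\le1$, changing $Z_m$ moves $H_m$ by at most $1$. It also moves $R$ by at most $1$. Indeed, the supremum in $R$ exceeds the same supremum without its $m$-th term by an amount in $[0,2]$ if $\sigma_m=1$, and in $[-2,0]$ if $\sigma_m=-1$. The average of these two amounts is at most $1$, and it is nonnegative by convexity of the supremum. So for both choices of $(B,c)$, the function $Z_m\mapsto M_m$ takes values in an interval of length $c$.

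Now (2) gives $\mathbb E_me^{tM_m}\le e^{tM_{m-1}+t^2c^2/8}$. Taking expectations and iterating yields $\mathbb Ee^{tM_k}\le e^{t^2c^2k/8}$. □

## 4 The fractional Rademacher bound

We return to the dependent data $(Z_i)_{i=1}^N=\varphi(S)$, and fix a proper exact fractional cover of weight $W$.

**Definition 3** ([10]). *The empirical fractional Rademacher complexity of $\mathcal Q$ and its expectation are*

$$R_n^*(\mathcal Q,S,\varphi)=\frac2N\sum_jw_j\,\mathbb E_\sigma\sup_{q\in\mathcal Q}\sum_{i\in C_j}\sigma_iq(Z_i),\qquad R_n^*(\mathcal Q,\varphi)=\mathbb E_SR_n^*(\mathcal Q,S,\varphi).$$

**Theorem 4.** *Let $0<\delta<1$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $q\in\mathcal Q$:*

$$\frac1N\sum_{i=1}^N\big(\mu_i(q)-q(Z_i)\big)\le R_n^*(\mathcal Q,\varphi)+\sqrt{\frac{W\ln(1/\delta)}{2N}}, \tag{4}$$

$$\frac1N\sum_{i=1}^N\big(\mu_i(q)-q(Z_i)\big)\le R_n^*(\mathcal Q,S,\varphi)+2\sqrt{\frac{W\ln(1/\delta)}{2N}}. \tag{5}$$

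For an optimal cover, $W=\chi(\varphi)$. Then (4) is the first inequality of [10, theorem 4], and (5) implies the second, whose last term is $3\sqrt{\chi(\varphi)\ln(2/\delta)/(2N)}$.

*Proof.* Take $c=1$ for (4) and $c=2$ for (5). Let $D_j$ and $B_j$ be the corresponding quantities of lemma 2 for the independent variables $(Z_i)_{i\in C_j}$, and put $\Delta=\sum_jw_j(D_j-B_j)$. By (1), the convexity of the exponential and the lemma,

$$\mathbb E\exp\Big(\frac{t\Delta-t^2c^2N/8}{W}\Big)\le\sum_j\frac{w_j}{W}\,\mathbb E\exp\big(t(D_j-B_j)-t^2c^2|C_j|/8\big)\le1. \tag{6}$$

Take $t=\sqrt{8W\ln(1/\delta)/(c^2N)}$. By Markov's inequality, with probability at least $1-\delta$,

$$\frac\Delta N\le\frac{W\ln(1/\delta)}{tN}+\frac{tc^2}8=c\sqrt{\frac{W\ln(1/\delta)}{2N}}.$$

By (1) again, every $q\in\mathcal Q$ satisfies

$$\frac1N\sum_{i=1}^N\big(\mu_i(q)-q(Z_i)\big)\le\frac1N\sum_jw_jD_j=\frac1N\sum_jw_jB_j+\frac\Delta N .$$

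Finally, $\frac1N\sum_jw_jB_j$ equals $R_n^*(\mathcal Q,\varphi)$ if $c=1$, and $R_n^*(\mathcal Q,S,\varphi)$ if $c=2$. □

*Remark 5.* We did not use the concentration inequality of [10, theorem 2], but the same steps prove it. Let $f=\sum_jw_jf_j$, where $f_j$ is a function of $(Z_i)_{i\in C_j}$ that moves by at most $\beta_i$ when $Z_i$ alone changes. Put $V=\sum_i\beta_i^2$, which we may assume positive.

Number the variables of $C_j$ from $1$ to $|C_j|$ and take $M_m=\mathbb E_{>m}f_j-\mathbb Ef_j$. Then $\mathbb E_mM_m=M_{m-1}$, and the range of $M_m$ in the $m$-th variable is at most the corresponding $\beta_i$. Iterating (2) gives

$$\mathbb E\exp\Big(t(f_j-\mathbb Ef_j)-\frac{t^2}8\sum_{i\in C_j}\beta_i^2\Big)\le1 .$$

Averaging as in (6) gives $\mathbb E\exp\big([t(f-\mathbb Ef)-t^2V/8]/W\big)\le1$. For $\epsilon>0$, Markov's inequality with $t=4\epsilon/V$ yields

$$\mathbb P(f-\mathbb Ef>\epsilon)\le \exp\Big(-\frac{2\epsilon^2}{WV}\Big).$$

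The lower tail follows by considering $-f$.

## 5 Data-dependent bounds

The smaller confidence term in (5) carries over to the ranking bound of [10, theorem 7]. This application uses one outside result, the contraction inequality [6, theorem 7]: for a bounded set $T\subset\mathbb R^k$ and a 1-Lipschitz function $\phi:\mathbb R\to\mathbb R$,

$$\mathbb E_\sigma\sup_{u\in T}\sum_i\sigma_i\phi(u_i)\le\mathbb E_\sigma\sup_{u\in T}\sum_i\sigma_iu_i .$$

Draw an i.i.d. sample from a distribution on $\mathcal X\times\{\pm1\}$ and condition on its labels. Let $x_1,\dots,x_{n_+}$ be the positive instances and $x'_1,\dots,x'_{n_-}$ the negative ones, with $n_+,n_-\ge1$. Let $\Psi$ be a feature map into a separable Hilbert space, and let $\mathcal H$ consist of the functions $h=\langle\theta,\Psi(\cdot)\rangle$ with $\|\theta\|\le\rho$. Put $\phi(u)=\min(1,\max(1-u,0))$ and $v_{il}=\Psi(x_i)-\Psi(x'_l)$.

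**Corollary 6.** *With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies the following, where $(x,y)$ and $(x',y')$ are independent test examples:*

$$\begin{aligned}\mathbb P\big(h(x)\le h(x')\mid y=1,\,y'=-1\big)\le{}&\frac1{n_+n_-}\sum_{i,l}\phi\big(h(x_i)-h(x'_l)\big)\\&+\frac{2\rho\sqrt{\max(n_+,n_-)}}{n_+n_-}\sqrt{\sum_{i,l}\|v_{il}\|^2}+2\sqrt{\frac{\ln(1/\delta)}{2\min(n_+,n_-)}} .\end{aligned}$$

*Proof.* The training data are the $N=n_+n_-$ pairs $(x_i,x'_l)$. Let $W=\max(n_+,n_-)$. The $W$ sets $C_j=\{(i,l):i-l\equiv j \pmod W\}$ partition the pairs, and no two pairs in one set share an instance. With unit weights they form a proper exact fractional cover.

Apply (5) to the functions $\phi(h(x)-h(x'))$, which dominate the ranking loss. By contraction, Jensen's inequality and Cauchy–Schwarz,

$$R_n^*(\mathcal Q,S,\varphi)\le\frac{2\rho}N\sum_j\mathbb E_\sigma\Big\|\sum_{(i,l)\in C_j}\sigma_{il}v_{il}\Big\|\le\frac{2\rho}N\sum_j\sqrt{\sum_{(i,l)\in C_j}\|v_{il}\|^2}\le\frac{2\rho\sqrt W}N\sqrt{\sum_{i,l}\|v_{il}\|^2}.$$

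Since $N/W=\min(n_+,n_-)$, the result follows. □

## 6 Conclusion

Both fractional Rademacher bounds follow from identity (3), Hoeffding's lemma and an average over the cover. The dependence between training examples enters only through that average. The proof therefore applies unchanged to any random variables that are mutually independent within each set of the cover, whether or not they come from an independent input sample.
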